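# On the Cost of Invariance in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical model becomes rotation invariant by pooling over a set of translations that is a union of circles. We ask how many translations must be built in to carry out this pooling to accuracy $\varepsilon$, when intermediate results may be shared. The smallest admissible sets turn out to be the expensive ones. The maximum over one circle costs $\varepsilon^{-1/2}$ translations, up to a logarithm. The maximum over a disc, or over any finite union of annuli of positive width, costs only a power of $\log(1/\varepsilon)$. Although the quantity computed is a maximum, this rate requires min pooling: with max pooling alone the cost is $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$. As a consequence, a fixed sequence of polylogarithmically many shifts, maxima and minima dilates a grayscale image by a disc of radius $R$, to within one pixel.

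## 1 Introduction

Models of object recognition inspired by visual cortex alternate template matching with pooling. The neural response of Smale et al. [12] gives this scheme a compact form, in which each layer takes the maximum of a similarity score over a set $H$ of translations.

Bouvrie, Rosasco and Poggio [3] showed that the sets $H$ compatible with a group of transformations are the unions of its orbits, and suggested that minimal such sets should lead to efficient implementations. For planar rotations the orbits are circles, so an implementation can only approximate them. It is also free to pool in several stages, and then its cost may be far smaller than the number of positions it covers. This raises a question: *which compatible sets are cheap to pool over?* We answer it for every compatible set with finitely many closed, bounded components. Such a set has polylogarithmic cost exactly when none of its components is a single circle.

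The closest earlier work is in mathematical morphology, where max pooling is called dilation. Chains of small dilations were studied in [15]. Replacing a disc by a polygon [1] costs $\varepsilon^{-1/2}$ translations up to a logarithm, which is the best published rate we know for our model. Methods for digital discs [14, 11] likewise have a cost per pixel that grows as a power of the radius. Data-dependent algorithms, such as distance transforms, lie outside the model. So does the logarithmic-size linear program for the disc in [2], which maximizes linear functions rather than arbitrary images.

Several of our ideas have precedents in complexity theory. Tarjan [13] showed that a monotone circuit for a family of conjunctions can be shortened by gates of the opposite kind; we obtain a superpolynomial saving of this type under weight sharing. Letting one player spot-check another is standard in alternation and refereed games [5, 6]. Our lower bound for max pooling applies Gusfield's argument for parametric shortest paths [8, 7]. Our lower bound for circles adapts the rectangle arguments of [9, 10]. The main new ingredient is the polylogarithmic construction.

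We begin by defining the cost of a pooling stage and stating the main theorem. We then recast pooling as a game, and apply this view to discs, annuli and single orbits. *Complete proofs follow the references.*

## 2 The Cost of a Pooling Stage

### 2.1 Definition of Pooling Hierarchies and Cost

Identify the translation $h_a$ with the vector $a$. For a template $q$, the neural response is

$$N_m(f)(q)=\max_{a\in H}F(a),\qquad F(a)=\widehat K_{m-1}(f\circ h_a,q),$$

and $\widehat K_m$ is the normalized inner product of these responses. We study the computation of $\max_H F$ from $F$. As in [3], the maximum is not the only pooling function allowed.

**Definition 1** (Pooling Hierarchy). *A pooling hierarchy in $\mathbb R^d$ is a finite directed acyclic multigraph with one source, the top unit, and one sink, the input unit. Each edge is labeled by a translation $a\in\mathbb R^d$. Each unit $v$ other than the input has a pooling function $\Psi_v\in\{\max,\min\}$. For $F:\mathbb R^d\to\mathbb R$, set*

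$$P_{\rm in}F=F,\qquad P_vF(x)=\Psi_v\{P_uF(x+a)\mid v\xrightarrow{\,a\,}u\}.$$

*The output is $P(F)=P_{\rm top}F(0)$. The size is the number of edges, including those labeled $0$.*

Each unit is thus one channel of a convolutional network, and the size bounds the number of comparisons made at each location.

**Definition 2** (Cost). *For compact $H$, $\operatorname{cost}(H,\varepsilon)$ is the least size of a hierarchy satisfying $|P(F)-\max_HF|\le\varepsilon$ for every $1$-Lipschitz $F$. If only max units are allowed, the least size is $\operatorname{cost}_{\max}(H,\varepsilon)$.*

When $H$ is rotation invariant, rotating $F$ changes the output of such a hierarchy by at most $2\varepsilon$.

### 2.2 Cost and Compatible Sets

A *shell* is a set $\{x:\alpha\le|x|\le\beta\}$ with $0\le\alpha\le\beta$ and $\beta>0$. It is *thick* if $\alpha<\beta$, and is a single orbit otherwise. An isolated point at the origin can be added with two more edges and does not affect the lower bound proofs, so we leave it out.

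**Theorem 1.** *Let $H\subset\mathbb R^2$ be a nonempty finite union of disjoint shells, and put $L=\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$, with constants depending on $H$.*

1. *If every shell is thick, then $\operatorname{cost}(H,\varepsilon)$ is $\Omega(L)$ and $O(L^6)$. For a disc it is $O(L^5)$. These upper bounds hold in every fixed dimension.*
2. *If some shell is a single orbit, then $\operatorname{cost}(H,\varepsilon)$ is $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1/2}L)$.*
3. *In either case, $\operatorname{cost}_{\max}(H,\varepsilon)\ge2^{\Omega(\sqrt L)}$.*

## 3 A Game-Theoretic Pooling Framework

### 3.1 Formulating Pooling as a Game

Two players, Max and Min, trace a path from the top unit to the input. Each chooses the outgoing edge at the units of his own type. A token starts at the origin and is translated by the label of each edge used. Its total translation is the *displacement*. Then $P(F)$ is the value of the game whose payoff is $F$ at the token's final position.

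The units are the memory of the referee, and must be few. The players' strategies are not part of the hierarchy and may depend on the whole history, including the token's position.

**Definition 3** (Realization). *A hierarchy $\varepsilon$-realizes $H$ if both of the following hold:*

1. *There is a finite set $A$, coming within $\varepsilon$ of every point of $H$, such that for each $a\in A$ Max can force the token to end at $a$.*
2. *Min can force the token to end in $H$.*

**Lemma 1.** *If a hierarchy $\varepsilon$-realizes $H$, then $A\subseteq H$, and every function $F$ satisfies*

$$\max_AF\le P(F)\le\sup_HF.\tag{1}$$

*In particular, $\operatorname{cost}(H,\varepsilon)$ is at most its size.*

Games can be scaled, played one after another, or offered to Max as alternatives. Sizes add under the last two operations, apart from one new edge per alternative.

### 3.2 Polynomial Displacements

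We would like Max to choose a point $y$ with $k$ binary digits and move the token by $g(y)$, where $g$ is a polynomial. The referee cannot store $y$, so Max must repeat its digits, and he may do so inconsistently. We let Min hold him to one announcement. This is enough to make the effect of cheating quadratically small near any one point of Min's choice.

**Proposition 1.** *Fix a polynomial map $g:\mathbb R^d\to\mathbb R^d$ of degree $D\ge1$, a number $0<\eta\le1$, and a point $z_*$. For every $k\ge1$ there is a hierarchy of size $O(k^{D+1})$ with these properties.*

*(a) For each unit vector $\theta$ there is a $y$ with $|y-\theta|\le2^{-k}$ such that Max can force the displacement $g(y)$.*

*(b) For each unit vector $\lambda$, Min can force the displacement $z$ to satisfy either $|z-z_*|\le\eta$ or*

$$|z-g(y)|\le\eta\,|y-\lambda|^2\quad\text{for some }y\text{ with }\big||y|-1\big|\le\eta.\tag{2}$$

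The game is built from the following parts.

**Cubes.** Cover the unit sphere by finitely many cubes $o+\sigma[0,1)^d$, each meeting the sphere. For a given cube put $\gamma(x)=g(o+\sigma x)$. For $j\ge1$ and $b\in\{0,1\}^d$, define a polynomial of degree less than $D$ by

$$G_{j,b}(x)=\gamma(x)-\gamma(x-2^{-j}b).$$

Its vector coefficients are $O(\sigma2^{-j})$, uniformly for $|o|\le2$ and $\sigma\le1$. Choose $\sigma\le\eta/\sqrt d$ so small that their norms always sum to at most $\eta2^{-j}$. Then choose a power of two $W\ge40D/\sigma^2$. Neither constant depends on $k$.

**Scans.** A string of digits $b_1,\dots,b_j\in\{0,1\}^d$ has *value* $\sum_i2^{-i}b_i$. Put $n_0=0$ and $n_i=2n_{i-1}+b_i$. The *window* at level $i$ is

$$w_i=n_i\bmod 4W.$$

It records the $\log_2(4W)$ digits ending with $b_i$, where digits of nonpositive index are zero.

In a *scan* from level $j$, Max announces $w_j,w_{j-1},\dots,w_1$ in this order. Each window must agree with the preceding one on their common digits. The referee needs only the current window to enforce this, and a completed scan determines a unique string.

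**Rules.** Max chooses a cube and makes a *main scan* from level $k$. After each main window $w_j$, this scan pauses for *block $j$*. Let $b_j$ be the last digit of $w_j$. For each monomial $\xi\,x^{(r_1)}\cdots x^{(r_e)}$ of $G_{j,b_j}$, the block runs the following procedure. Here $\xi\in\mathbb R^d$, and superscripts denote coordinates.

> $\operatorname{Move}(\xi;r_1,\dots,r_e)$: If $e=0$, translate the token by $\xi$. Otherwise Max makes an *auxiliary scan* from level $j$, whose first window is copied from the main window $w_j$ rather than announced. At each level $i=j,\dots,1$ where coordinate $r_1$ of this scan's digit is $1$, run $\operatorname{Move}(2^{-i}\xi;r_2,\dots,r_e)$.

Min has one register, initially empty. After each auxiliary announcement he may overwrite it with that level and window. If the main scan later announces a different window at the stored level, the game is *aborted*: the token is translated by $z_*$ and play ends. If no abort occurs, play ends after block $1$ with a translation by $\gamma(0)$.

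The units of the hierarchy are the reachable states of the referee. Min's moves never translate the token, so his units only compare two channels at the same location.

## 4 Analysis of Specific Translation Sets

### 4.1 Discs and Annuli

We apply Proposition 1 to

$$g_-(y)=\tfrac12(3-|y|^2)\,y,\qquad g_+(y)=g_-(y)+(|y|^2-1)^2y.$$

The first is the familiar Newton step for normalizing a vector. Both maps fix the unit sphere pointwise. Near the sphere, $g_-$ folds space to its inside and $g_+$ folds space to its outside.

Suppose the token is already displaced from the origin. Max can then reach an extreme radius only by moving along the line through the token and the origin. Min chooses $\lambda$ on that line. A move in another direction loses a quadratic amount of radius, which outweighs the error in (2).

**Lemma 2.** *Fix $0<c\le1$. There are hierarchies $V_c^-$ and $V_c^+$, of sizes $O(k^4)$ and $O(k^6)$, in which Max can force a specified displacement within $O(2^{-k})$ of any unit vector. If the token starts at a point $p$ with $|p|\le c$, Min can force its final norm to lie in*

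$$[1-2c,\ 1+c]\ \text{ for }V_c^-,\qquad[1-c,\ 1+2c]\ \text{ for }V_c^+.$$

To obtain a ball, we play $V_1^-$ at scales that double from one stage to the next. The earlier stages tell Min which direction to guard in the later ones.

**Proposition 2.** *In any fixed dimension, a ball is $\varepsilon$-realized by a hierarchy of size $O(L^5)$. A finite union of thick shells is $\varepsilon$-realized by one of size $O(L^6)$.*

Since (1) assumes no regularity of $F$, the construction also applies to pixel images.

**Corollary 1.** *For $R\ge2$ there is a hierarchy of size $(\log R)^{O(1)}$, with translations in $\mathbb Z^2$, such that every $F:\mathbb Z^2\to\mathbb R$ satisfies*

$$\max_{|a|\le R}F(a)\le P(F)\le\max_{|a|\le R+1}F(a).$$

**Example 1.** *Take a neural response of fixed depth, with disc patches, all admissible translations, finite template sets and an $O_2$-invariant initial kernel. It is $O_2$-invariant by [3, Theorem 1 and Proposition 2]. Suppose that, on all patches of the images and templates considered, the scores $F$ are uniformly Lipschitz and the norms $\|N_m\|$ are bounded below.*

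*Replace each maximum by the hierarchy of Proposition 2, setting $F=0$ outside $H$. By (1), each pooling step adds an error $O(\varepsilon)$, and each normalization multiplies the error by at most a constant. The resulting model is invariant up to $O(\varepsilon)$ and uses $O(L^5)$ translations per template and layer.*

### 4.2 Single Orbits and Pure Max Pooling

Lemma 2 needs spare room on one side of the boundary. An isolated circle offers none, and no other construction avoids the difficulty.

**Proposition 3.** *Let $H\subset\mathbb R^2$ be compact, and suppose it contains a circle at positive distance from the rest of $H$. Then $\operatorname{cost}(H,\varepsilon)=\Omega(\varepsilon^{-1/2})$.*

Thus enlarging an orbit to an annulus of any fixed positive width lowers its cost from polynomial to polylogarithmic. The min units are essential to this.

**Proposition 4.** *Let $H\subset\mathbb R^2$ be compact and rotation invariant, with a nonzero point. Then $\operatorname{cost}_{\max}(H,\varepsilon)\ge2^{\Omega(\sqrt L)}$.*

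## 5 Conclusion

Compatibility with rotations determines which translation sets may be used, but their cost depends on their thickness. Thick sets can be pooled over with polylogarithmically many translations, provided that min pooling is available. Single orbits cannot. Our constants are large, and we make no claim of practical speed. The exponent of $L$ for the disc lies between $1$ and $5$, and we have not determined it.

## Supplementary Material: Proofs

### Proof of Lemma 1

Unfold the graph into its tree of paths. The recursion in Definition 1 is backward induction on this tree, so $P(F)$ is the minimax value. Max's strategies give the lower bound in (1), and Min's gives the upper bound. Playing them against each other shows that $A\subseteq H$. For $1$-Lipschitz $F$, the two bounds differ by at most $\varepsilon$. ∎

### Proof of Proposition 1

*Size.* The referee stores the cube, the current monomial, the levels and windows of at most $D$ nested scans, the register, and a bounded amount of control information. These data determine the arguments of every active Move. Each of the at most $D+1$ levels has $O(k)$ values, and everything else has $O(1)$ values. There are therefore $O(k^{D+1})$ states, each with $O(1)$ outgoing edges. The procedure always terminates, so the graph is acyclic.

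*Two estimates.* Write $\|\cdot\|$ for the sup norm. By induction on $e$, the lengths of the translations in $\operatorname{Move}(\xi;r_1,\dots,r_e)$ sum to at most $|\xi|$. Hence the token travels at most $\sum_j\eta2^{-j}\le\eta$ before the last move. In particular, an aborted play has $|z-z_*|\le\eta$.

For a play that is not aborted, let $x$ be the value of the main scan, and $x_j$ the value of its first $j$ digits. Since $G_{j,b_j}(x_j)=\gamma(x_j)-\gamma(x_{j-1})$,

$$\gamma(0)+\sum_{j=1}^kG_{j,b_j}(x_j)=\gamma(x).\tag{3}$$

Suppose every auxiliary scan in block $j$ has a value $x'$ with $\|x'-x_j\|\le\omega$. Then the displacement of each Move differs from $\xi\prod_tx_j^{(r_t)}$ by at most $e\omega|\xi|$. Indeed, by induction the errors of its recursive calls total at most $(e-1)\omega|\xi|$. Their exact contributions total $\xi\,x'^{(r_1)}\prod_{t\ge2}x_j^{(r_t)}$, which is within $\omega|\xi|$ of the target. Summing over monomials gives

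$$\big|\text{displacement of block }j-G_{j,b_j}(x_j)\big|\le D\omega\eta2^{-j}.\tag{4}$$

*(a).* Max chooses a cube containing $\theta$, and truncates $(\theta-o)/\sigma$ to $k$ digits to obtain $x$. He always announces the windows of $x$. No abort is possible, and (4) holds with $\omega=0$. By (3), the displacement is $g(y)$ with $y=o+\sigma x$. Moreover $|y-\theta|\le\sigma\sqrt d\,2^{-k}\le2^{-k}$.

*(b).* Once the cube is chosen, put $\bar x=(\lambda-o)/\sigma$, so that $\|\bar x\|\le3/\sigma\le W$. Call a window at level $i$ *plausible* if it is the residue of an integer vector $n$ with $\|n-2^i\bar x\|\le W$.

We claim that in any completed scan,

$$w_1,\dots,w_i\text{ plausible}\quad\Longrightarrow\quad\|n_i-2^i\bar x\|\le W.\tag{5}$$

This holds for $i=0$. If it holds for $i-1$, then $\|n_i-2^i\bar x\|\le2W+1$. A vector $n$ witnessing the plausibility of $w_i$ is congruent to $n_i$ modulo $4W$, and satisfies $\|n-n_i\|\le3W+1<4W$. So $n=n_i$, which proves (5).

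Min uses the following strategy. He stores an auxiliary announcement exactly when it is implausible and the register either is empty or holds a strictly larger level.

Aborted plays already satisfy (b), so consider one that is not aborted. Let $l$ be the least level of any implausible announcement, main or auxiliary. Put $l=k+1$ if there is none.

If $j<l$, then (5) applies at level $j$ to the main scan and to every auxiliary scan of block $j$. These scans share the window $w_j$, so their vectors $n_j$ are congruent modulo $4W$ and at distance at most $2W$. They are therefore equal, and block $j$ has no error. If $l=k+1$, then $z=\gamma(x)$ and we are done.

Suppose $l\le k$. For $j\ge l$, apply (5) at level $l-1$. Every auxiliary value in block $j$ satisfies

$$\|x'-x_j\|\le(2W+1)2^{1-l}\le5W2^{-l}.$$

By (3) and (4),

$$|z-\gamma(x)|\le10D\eta W4^{-l}.\tag{6}$$

Next, the *main* window at level $l$ is implausible. If no auxiliary announcement at level $l$ is implausible, this follows from the definition of $l$. Otherwise, the first such announcement occurs in a block $j>l$, before the main scan reaches level $l$. Min stores it and, by minimality of $l$, never overwrites it. As there was no abort, the main scan repeated it.

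Thus the main scan has $\|n_l-2^l\bar x\|>W$, and so

$$\|x-\bar x\|\ge(W-1)2^{-l}\ge W2^{-l-1}.$$

For $y=o+\sigma x$, the choice of $W$ gives

$$|y-\lambda|^2\ge\tfrac14\sigma^2W^24^{-l}\ge10DW4^{-l}.$$

With (6), this proves the inequality in (2). Finally, $\big||y|-1\big|\le\eta$, because the cube meets the unit sphere and has diameter at most $\eta$. ∎

### Proof of Lemma 2

Apply Proposition 1 to $g_\pm$, with $\eta=c/16$ and any $z_*$ of norm $1\pm c/2$. The maps $g_-$ and $g_+$ have degrees $3$ and $5$, which gives the sizes. Both fix the sphere, which gives the assertion about Max.

Write $y=t\theta$, with $|\theta|=1$ and $|t-1|\le\eta\le1/16$. Then $g_\pm(y)=s_\pm\theta$, where

$$s_-=1-(t-1)^2\,\frac{t+2}2,\qquad s_+=1+(t-1)^2\Big(t(t+1)^2-\frac{t+2}2\Big).$$

On this range,

$$(t-1)^2\le\pm(s_\pm-1)\le3(t-1)^2.\tag{7}$$

In case (2) we obtain $\big||z|-1\big|\le3\eta^2+\eta(2+\eta)^2\le c$. The same bound holds if $|z-z_*|\le\eta$. So in both cases $\big||p+z|-1\big|\le2c$, and only the sharper side of each interval remains. If $|z-z_*|\le\eta$, that side is immediate, since $|z|\le1$ in $V_c^-$ and $|z|\ge1$ in $V_c^+$.

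Now consider case (2). Put $\rho=|p|$ and $\delta=|\theta-\lambda|^2\le4$, and note that

$$|y-\lambda|^2\le2(t-1)^2+2\delta.\tag{8}$$

In $V_c^-$, Min chooses $\lambda$ with $p=\rho\lambda$. Then $|p+s_-\theta|^2=(s_-+\rho)^2-s_-\rho\delta$. Using $1/2\le s_-\le1$ and $\rho\le c\le1$, and then (7) and (8), we get

$$|p+g_-(y)|\le s_-+\rho\Big(1-\frac\delta8\Big)\le s_-+c\Big(1-\frac\delta8\Big)\le1+c-\frac c{16}|y-\lambda|^2.$$

In $V_c^+$, Min chooses $\lambda$ with $p=-\rho\lambda$. Taking the inner product with $\theta$ gives

$$|p+g_+(y)|\ge s_+-\rho\Big(1-\frac\delta2\Big)\ge s_+-c\Big(1-\frac\delta8\Big)\ge1-c+\frac c{16}|y-\lambda|^2.$$

In each case the last term absorbs the error in (2). ∎

### Proof of Proposition 2

*The unit ball.* Play $k$ copies of $V_1^-$, at scales $2^{-k},2^{-k+1},\dots,2^{-1}$ in this order. The size is $O(k^5)$. If the token has norm at most $\rho$ before the stage of scale $\rho$, Lemma 2 lets Min keep its norm at most $2\rho$ afterwards. By induction, he can force it to end in the unit ball.

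Every $x$ in the ball can be written as $\frac12\theta+\frac12x'$ with $|\theta|=1$ and $|x'|\le1$, by taking $\theta$ in the direction of $x$. Iterating, $x$ is within $2^{-k}$ of a sum $\sum_{i=1}^k2^{-i}\theta_i$ of scaled unit vectors. Max aims at $\theta_i$ in the stage of scale $2^{-i}$. This forces a fixed endpoint within $O(2^{-k})$ of $x$.

*A shell with radii $0<\alpha<\beta$.* Put $\delta=(\beta-\alpha)/4$. First play the game for the ball of radius $\delta$. Then let Max choose between two games:

- $V^+_{\delta/\rho}$ at scale $\rho=\alpha+\delta$;
- $V^-_{\delta/\rho}$ at scale $\rho=\beta-\delta$.

By Lemma 2, Min can confine the final norm to $[\alpha,\alpha+3\delta]$ in the first case and to $[\beta-3\delta,\beta]$ in the second. Both intervals lie in $[\alpha,\beta]$.

Every point of the shell is the sum of a vector of norm at most $\delta$ and a vector of norm $\alpha+\delta$ or $\beta-\delta$. So Max can force a fixed endpoint within $O(2^{-k})$ of it. The size is $O(k^6)$.

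For a union of shells, Max first chooses a shell. In all cases $k=\log_2(1/\varepsilon)+O(1)$ suffices. ∎

### Proof of Corollary 1

By scaling, the disc of radius $R$ is $\frac1{10}$-realized by a hierarchy of size $s=O(\log^5R)$. Round its labels to $(10s)^{-1}\mathbb Z^2$. A path has at most $s$ edges, so each endpoint moves by less than $\frac1{10}$.

Write the token's position as a pixel plus an offset in $[-\frac12,\frac12)^2$. Make $(10s)^2$ copies of each non-input unit to record the offset, and label each edge by the resulting change of pixel. All labels are now integer vectors, and the offset is discarded at the input.

The players keep their strategies. Max can reach any pixel of norm at most $R$, because before the offset is discarded he ends within $\frac15$ of it. Min keeps the final norm at most $R+\frac1{10}+\frac1{\sqrt2}<R+1$. The argument of Lemma 1 completes the proof. ∎

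### Proof of Proposition 3

After rescaling, the circle $C$ has radius $1$ and is at distance at least $\tau\in(0,1]$ from the rest of $H$. Assume $4\varepsilon<\tau$. Given a hierarchy of size $s$ and accuracy $\varepsilon$, define for each unit $v$

$$X_v=\{p:\ P_v[\operatorname{dist}(\cdot,H)](p)\le\varepsilon\},\qquad Z_v=\{z:\ P_v[-|\cdot-z|](0)\ge-\varepsilon\}.$$

The operator $P_v$ is monotone, and commutes with translations and with adding constants. Apply it at $p$ to the inequality $\operatorname{dist}(\cdot,H)\ge\operatorname{dist}(p+z,H)-|\cdot-p-z|$. This gives

$$\operatorname{dist}(p+z,H)\le2\varepsilon\qquad\text{for all }p\in X_v,\ z\in Z_v.\tag{9}$$

For each $\theta\in C$ we have $(0,\theta)\in X_{\rm top}\times Z_{\rm top}$. If $(p,z)\in X_v\times Z_v$ and $v$ is not the input, then some edge $v\xrightarrow{\,a\,}u$ has $(p+a,z-a)\in X_u\times Z_u$. Indeed, at a max unit every edge preserves the first membership and some edge preserves the second. At a min unit the roles are exchanged. We obtain a sequence of states $(v,p,z)$ from the top to the input, with $p+z=\theta$ throughout.

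Partition the plane into squares of diameter $\tau/2$, and assign to each state the square $Q$ containing $z$. Call the state *wide* if $v$ is the top unit or $\operatorname{diam}(Z_v\cap Q)>\sqrt\varepsilon$. The final state is not wide, since $Z_{\rm in}$ has diameter $2\varepsilon$.

We claim that in a wide state, the pair $(v,Q)$ confines $p$ to two discs of radius $O(\sqrt\varepsilon)$. At the top, $p=0$. Otherwise fix $z_1,z_2\in Z_v\cap Q$ at distance $\ell\in(\sqrt\varepsilon,\frac12]$. Each $p+z_i$ is within $\tau/2$ of $\theta$, so by (9) it is within $2\varepsilon$ of $C$. Hence $p$ is within $2\varepsilon$ of both circles $C-z_i$. Choose coordinates in which their centers are $(\pm\ell/2,0)$. Subtracting and adding the squared distances to the centers gives

$$|p_1|\le4\varepsilon/\ell\le4\sqrt\varepsilon,\qquad|p_2|=\sqrt{1-\ell^2/4}+O(\varepsilon),$$

which proves the claim.

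The sequence for $\theta$ has a step from a wide state to one that is not wide. Let this step use the edge $v\xrightarrow{\,a\,}u$ and the squares $Q,Q'$. Then $\theta=p+a+z'$, where $z'$ lies in the set $Z_u\cap Q'$ of diameter at most $\sqrt\varepsilon$. So the edge and the two squares confine $\theta$ to two discs of radius $O(\sqrt\varepsilon)$.

For every visited unit, $X_v$ is nonempty, and (9) gives $\operatorname{diam}Z_v\le\operatorname{diam}H+4\varepsilon$. Thus only $O(1)$ squares occur at each unit. It follows that $O(s)$ discs of radius $O(\sqrt\varepsilon)$ cover $C$, and so $s=\Omega(\varepsilon^{-1/2})$. ∎

### Proof of Proposition 4

A hierarchy of size $s$ with only max units computes $\max_SF$, where $S$ is the set of displacements of its complete paths. Let $\beta$ be the outer radius of $H$. Testing on linear functions shows that the convex hull of $S$ lies between the discs of radii $\beta-\varepsilon$ and $\beta+\varepsilon$. Each side then subtends an angle $O(\sqrt\varepsilon)$ at the origin, so the hull has $\Omega(\varepsilon^{-1/2})$ vertices.

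We bound the number of vertices as in [8, 7]. For two units, take the convex hull of the displacements of paths between them with at most $2^t$ edges. Let $\nu_t$ be the largest number of vertices of such a hull, so that $\nu_0\le s$. A path with at most $2^{t+1}$ edges splits, at one of at most $s+1$ units, into two paths with at most $2^t$ edges. In the plane, vertex counts are subadditive under Minkowski sums and under convex hulls of unions. Hence $\nu_{t+1}\le2(s+1)\nu_t$.

No path has more than $s$ edges, so

$$(2s+2)^{\log_2s+2}=\Omega(\varepsilon^{-1/2}),$$

and $\log s=\Omega(\sqrt L)$. ∎

By Carstensen's examples [4], the vertex bound $s^{O(\log s)}$ used here is sharp in general.

### Proof of Theorem 1

The upper bounds in part 1 follow from Proposition 2 and Lemma 1. For the lower bound, note that $P(F)$ always equals the value of $F$ at the endpoint of one of at most $2^s$ paths. Taking $F=-|\cdot-\theta|$ for $\theta\in H$ shows that these endpoints come within $\varepsilon$ of every point of $H$. So $2^s=\Omega(1/\varepsilon)$.

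The lower bound in part 2 is Proposition 3. For the upper bound, replace each circle by a polygon with $O(\varepsilon^{-1/2})$ sides at Hausdorff distance at most $\varepsilon/2$. A side $[a,a+e]$ is within $2^{-k}|e|$ of the Minkowski sum

$$a+\{0,e/2\}+\dots+\{0,e/2^k\}.$$

A chain of max units with $O(k)$ edges pools over this sum, and $k=O(L)$ suffices. Treat the thick shells by Proposition 2, and combine all pieces with one max unit.

Part 3 is Proposition 4. ∎
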